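# On the universality of the conditional gradient method for computing functions of sparse matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a polynomial, the dimension-free cost of computing $\varphi(A)b$ for a sparse symmetric matrix $A$ and an arbitrary continuous function $\varphi$, when only the result is known to have small l1-norm. This cost is attained by the Frank–Wolfe method applied to a single sparse quadratic problem. For the matrix exponential the cost is quasi-polynomial. For the inverse square root it is exponential in the sixth root of the condition number.

**Keywords:** huge-scale optimization, sparsity, l1-norm, Frank–Wolfe method, matrix functions, lower bounds.

## 1. Introduction

In [1], Anikin, Gasnikov and Gornov showed that non-accelerated methods solve sparse quadratic problems, and hence sparse linear systems, at a cost governed by the l1-norm of the solution rather than by the dimension. They asked to which other classes of problems such methods extend. Dimension-free estimates have since been obtained for linear systems with an l1-contractive iteration [2] and for extreme eigenvalues and eigenvectors [3–5]. The estimate in [4] also depends on the l1-norm of the unknown vector. Each of these works treats one problem. Here we answer the question for all problems of the form

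$$x^*=\varphi(A)b. \qquad (1)$$

Throughout, $S\subset[-1,1]$ is a given nonempty compact set and $\varphi:S\to[-1,1]$ is a given continuous function. The matrix $A\in\mathbb R^{n\times n}$ is symmetric with spectrum in $S$, and $\|b\|_2\le1$. As in [1], two conditions are imposed:

1) The vector $b$ and each column of $A$ have at most $s$ nonzero entries.

2) $\|x^*\|_1\le R$.

We take $s\ge16$ and $R\ge3$. Condition 2) concerns the answer only. It says nothing about the intermediate vectors that an iterative method would produce.

A method is given $b$ and accesses $A$ by queries. A query $(j,k)$ returns the position and value of the $k$-th nonzero entry of column $j$, if there is one. Let $N(\varepsilon)$ be the least number of queries with which some randomized method, on every instance of every dimension $n$, finds $x$ such that $\|x-x^*\|_2\le\varepsilon$ with probability at least $2/3$.

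Without condition 2) the situation is understood. Replacing $\varphi$ by an approximating polynomial of degree $d$ costs $s^{O(d)}$. Montanaro and Shao [6] proved, for $S=[-1,1]$, that exponential dependence on the least such degree is unavoidable. Under condition 2) the relevant approximation problem turns out to be neither polynomial nor ordinary rational approximation.

Call real polynomials $(P,Q)$ an *$\varepsilon$-pair* if

$$\big(Q(t)\varphi(t)-P(t)\big)^2\le4\varepsilon^2\big(Q(t)-1\big)\quad\text{for all }t\in S. \qquad (2)$$

In particular, $Q\ge1$ on $S$. The *degree* of the pair is $d=\max\{\deg P,\deg Q\}$ and its *height* is $\Lambda=\max_SQ$. Put

$$W(\varepsilon)=\inf\{s^d\Lambda:\ \text{there is an }\varepsilon\text{-pair of degree }d\text{ and height }\Lambda\}.$$

For $Q\equiv2$, inequality (2) says that $P/2$ approximates $\varphi$ within $\varepsilon$. Hence $W(\varepsilon)$ is finite.

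**Theorem 1.** *Let $0<\eta<\varepsilon\le1$.*

*(a) $N(\varepsilon+\eta)=O\big(s\,W(\varepsilon)R^2/\eta^2\big)$. This is achieved by the deterministic Frank–Wolfe method. The same bound, times $\log(sW(\varepsilon)R/\eta)$, holds for the number of operations.*

*(b) If $W(\varepsilon)\ge s^6$, then $N(\varepsilon-\eta)\ge\frac18\big(W(\varepsilon)/s^6\big)^{1/90}$. This holds even if $R=3$, $b$ is a coordinate vector, and only one prescribed entry of $x^*$ is required.*

Thus whatever any randomized method can do for problem (1), sparse quadratic optimization can do with polynomial overhead and an arbitrarily small loss of accuracy.

We also evaluate $W$ for the standard functions. Write $L=\ln(1/\varepsilon)$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that the last column of the table holds for $\varepsilon\le\varepsilon_0$, $\kappa\ge4$, $0<\delta\le1/2$ and $\tau\ge2L$. In rows 3–6 the same estimates hold for $N(\varepsilon)$, with an extra factor $R^2$ in the upper bound.*

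| | Problem | $\varphi(t)$ | $S$ | Cost by polynomial approximation | $W(\varepsilon)$ |
|---|---|---|---|---|---|
| 1 | linear system | $1/(\kappa t)$ | $1/\kappa\le\lvert t\rvert\le1$ | $s^{O(\kappa L)}$ | $\le s^2\kappa^2$ |
| 2 | projection on the kernel | $\mathbf 1_{t=0}$ | $t=0$ or $\delta\le\lvert t\rvert\le1$ | $s^{O(L/\delta)}$ | $\le s^2/(\varepsilon\delta)^2$ |
| 3 | exponential | $e^{-\tau t}$ | $[0,1]$ | $s^{O(\sqrt{\tau L})}$ | $(s\tau/L)^{\Theta(L)}$ |
| 4 | inverse square root | $(\kappa t)^{-1/2}$ | $[1/\kappa,1]$ | $s^{O(\kappa^{1/2}L)}$ | $s^{\Theta(\kappa^{1/6}L)}$ |
| 5 | spectral projector | $\mathbf 1_{t>0}$ | $\delta\le\lvert t\rvert\le1$ | $s^{O(L/\delta)}$ | $s^{\Theta(\delta^{-1/3}L)}$ |
| 6 | oscillations | $\cos\tau t$ | $[-1,1]$ | $s^{O(\tau)}$ | $s^{\Theta(\tau)}$ |

Rows 1 and 2 are of the kind already known from [1, 4] and are included for comparison. In rows 3–5 both the algorithms and the lower bounds under condition 2) appear to be new.

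In Section 2 we turn an $\varepsilon$-pair into a sparse quadratic problem and prove Theorem 1(a). The iterations are organized as in Section 3 of [1].

In Section 3 we prove Theorem 1(b). The general scheme, in which a dual solution is turned into a chain and orthogonal matrices are inserted along it, is taken from [6]. The new difficulty is to keep the l1-norm of the whole answer bounded. This requirement turns out to be exactly dual to (2).

In Section 4 we prove Theorem 2. The appendix compares the method with other approaches and relaxes condition 2).

## 2. The conditional gradient (Frank–Wolfe) method for a function of a matrix

Fix an $\varepsilon$-pair with $s^d\Lambda\le2W(\varepsilon)$. It does not depend on $A$, $b$ or $n$. Put $M=Q(A)$ and $g=P(A)b$, and consider the problem

$$f(x)=\frac12\langle Mx,x\rangle-\langle g,x\rangle\to\min_{\|x\|_1\le R}. \qquad (3)$$

We have $I\preceq M\preceq\Lambda I$, so (3) has a unique solution $\hat x$. We first show that

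$$\|\hat x-x^*\|_2\le\varepsilon. \qquad (4)$$

Let $c=x^*-\hat x$. The point $x^*$ is feasible by condition 2), so $\langle M\hat x-g,c\rangle\ge0$. Let $\lambda_i$ be the eigenvalues of $A$, and let $\tilde b_i,\tilde c_i$ be the coordinates of $b,c$ in an orthonormal eigenbasis. By (2),

$$\begin{aligned}\langle Mc,c\rangle&\le\langle Mx^*-g,c\rangle=\sum_i(Q\varphi-P)(\lambda_i)\,\tilde b_i\tilde c_i\\&\le\sum_i2\varepsilon\sqrt{Q(\lambda_i)-1}\,|\tilde b_i|\,|\tilde c_i|\le\langle(M-I)c,c\rangle+\varepsilon^2\|b\|_2^2 .\end{aligned}$$

This is (4).

We solve (3) by the Frank–Wolfe method [7], starting from $x^1=0$:

$$i_k\in\arg\max_i|\partial_if(x^k)|,\qquad y^k=-R\operatorname{sign}\big(\partial_{i_k}f(x^k)\big)e_{i_k},$$

$$x^{k+1}=(1-\gamma_k)x^k+\gamma_ky^k,\qquad\gamma_k=\frac2{k+1}.$$

Put $\Delta_k=f(x^k)-f(\hat x)$. Convexity gives $\langle\nabla f(x^k),y^k-x^k\rangle\le-\Delta_k$, and $\|y^k-x^k\|_2\le2R$. Hence $\Delta_{k+1}\le(1-\gamma_k)\Delta_k+2\gamma_k^2\Lambda R^2$, and so

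$$k(k+1)\Delta_{k+1}\le(k-1)k\Delta_k+8\Lambda R^2.$$

Summing these inequalities and using $M\succeq I$, we obtain

$$\|x^k-\hat x\|_2^2\le2\Delta_k\le\frac{16\Lambda R^2}{k},\qquad k\ge2.$$

Together with (4), this shows that $\lceil16\Lambda R^2/\eta^2\rceil$ iterations give accuracy $\varepsilon+\eta$.

It remains to bound the cost of an iteration. We count exact arithmetic operations and operations on indices at unit cost. A column of $M$ has at most $1+s+\dots+s^d\le2s^d$ nonzero entries, and Horner's scheme computes it with $O(s^d)$ queries. Similarly, $g$ has at most $2s^{d+1}$ nonzero entries and is computed once, with $O(s^{d+1})$ queries. With $z^k=\sum_{j\le k}jy^j$ we have

$$x^{k+1}=\frac{2z^k}{k(k+1)},\qquad\nabla f(x^{k+1})=\frac{2Mz^k}{k(k+1)}-g.$$

Each iteration adds a multiple of one column of $M$ to $Mz^k$. Store the nonzero entries of $z^k$ and $Mz^k$ in search trees. Keep the entries of $Mz^k$ outside the support of $g$ in a heap ordered by absolute value as well. Then $i_k$ is found by inspecting the top of the heap and scanning the support of $g$.

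An iteration therefore takes $O(s^{d+1})$ queries, arithmetic operations and accesses to these structures. The total is

$$O\left(s^{d+1}\frac{\Lambda R^2}{\eta^2}\right)=O\left(\frac{s\,W(\varepsilon)R^2}{\eta^2}\right).$$

The same bound holds for the size of the structures, and an access costs its logarithm. This proves Theorem 1(a).

## 3. A lower bound for arbitrary randomized methods

Consider now the case where no $\varepsilon$-pair of small degree and height exists. We first construct a small instance of (1) whose answer has a noticeable part far from $b$ and almost nothing in between.

**Lemma 1.** *Let $K>0$, and suppose there is no $\varepsilon$-pair of degree at most $d$ and height at most $4K+3$. Then there are a symmetric matrix $J$ of order at most $2d+4$ with spectrum in $S$, and vectors $b_0,u,c,r$ with $\|b_0\|_2=1$ and $c\ne0$, such that*

$$\varphi(J)b_0=u+c+r,\qquad\langle c,J^jb_0\rangle=\langle c,J^ju\rangle=0\quad(0\le j\le d). \qquad (5)$$

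*Moreover, $\|r\|_2\le K^{-1/2}$, and the number $a=\langle\varphi(J)b_0,c\rangle/\|c\|_2$ satisfies $|a|\ge\varepsilon$.*

*Proof.* For $t\in S$ and $\beta^2+\gamma^2+\rho^2=1$, put $\xi=\varphi(t)\beta-\gamma-\rho$ and form the point

$$\Big(\gamma^2+2\gamma\rho-\varepsilon^2\beta^2-K\rho^2,\ \ (t^j\gamma\xi)_{j=0}^d,\ \ (t^j\gamma\beta)_{j=0}^d\Big)\in\mathbb R^{2d+3}.$$

The convex hull $\mathcal C$ of these points is compact. We claim that it meets the ray $\{(\alpha,0,\dots,0):\alpha\ge0\}$.

Suppose it does not. Strict separation gives a linear functional that is negative on $\mathcal C$. That is, there are a number $\lambda$ and polynomials $P,Q$ of degree at most $d$ such that

$$\lambda(\gamma^2+2\gamma\rho-\varepsilon^2\beta^2-K\rho^2)+Q(t)\gamma\xi-P(t)\gamma\beta<0$$

for all $t\in S$ and, by homogeneity, all $(\beta,\gamma,\rho)\ne0$. Taking $\gamma=0$ shows that $\lambda>0$, so we may assume $\lambda=1$. Taking $\gamma=1$ gives

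$$(Q\varphi-P)\beta-\varepsilon^2\beta^2+(2-Q)\rho-K\rho^2<Q-1.$$

Maximizing over $\beta$ and $\rho$, we get

$$\frac{(Q\varphi-P)^2}{4\varepsilon^2}+\frac{(Q-2)^2}{4K}<Q-1\quad\text{on }S.$$

So $(P,Q)$ is an $\varepsilon$-pair. Also $(Q-1)(Q-3)<(Q-2)^2<4K(Q-1)$, which gives $Q<4K+3$. This contradicts the hypothesis and proves the claim.

By Carathéodory's theorem, a point of the ray is a convex combination of at most $2d+4$ of the points above. Let $w_i$ be the weights and $(t_i,\beta_i,\gamma_i,\rho_i,\xi_i)$ the parameters. Put $J=\operatorname{diag}(t_i)$, and let $b_0,c,r,u$ have entries $\sqrt{w_i}\beta_i$, $\sqrt{w_i}\gamma_i$, $\sqrt{w_i}\rho_i$, $\sqrt{w_i}\xi_i$ respectively. Then (5) holds, and

$$\|b_0\|_2^2+\|c\|_2^2+\|r\|_2^2=1,\qquad\|c\|_2^2+2\langle c,r\rangle\ge\varepsilon^2\|b_0\|_2^2+K\|r\|_2^2.$$

These two relations exclude $c=0$. Since $c\perp u$, we have $a=\|c\|_2+\langle c,r\rangle/\|c\|_2$. Since $|\varphi|\le1$, it follows that

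$$\|b_0\|_2^2\ge a^2\ge\varepsilon^2\|b_0\|_2^2+K\|r\|_2^2.$$

If $b_0=0$, this would give $r=0$ and $\|c\|_2=a=0$. So $b_0\ne0$, and we divide all four vectors by $\|b_0\|_2$. ∎

Next we choose a basis in which $J$ is a narrow chain. Put $\mathcal K_0=\operatorname{span}\{b_0,u\}$ and $\mathcal K_j=\mathcal K_{j-1}+J\mathcal K_{j-1}$, adjoining also the vector $c$ at step $j=d+1$. Let $V_0=\mathcal K_0$, and let $V_j$ be the orthogonal complement of $\mathcal K_{j-1}$ in $\mathcal K_j$.

Since $\mathcal K_{j-1}+J\mathcal K_{j-1}=\mathcal K_{j-1}+JV_{j-1}$, the dimension of $V_j$ can increase only at $j=d+1$, and then only by one. By (5), $c\perp\mathcal K_d$. Therefore

$$\dim V_j\le3,\qquad\dim V_0\le2,\qquad b_0,u\in V_0,\qquad c\in V_{d+1}. \qquad (6)$$

The space $\bigoplus_jV_j$ is invariant under $J$. It contains $b_0,u,c$, and hence also $\varphi(J)b_0$ and $r$. We restrict $J$ to this space. Choose orthonormal bases of the spaces $V_j$ that include $b_0$ and $\hat c=c/\|c\|_2$. Since $J$ is symmetric and $JV_j\subset\mathcal K_{j+1}$, it is block tridiagonal in this basis. Denote its blocks by $J_{ij}$.

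We shall hide the sign of $c$ by a variant of Simon's construction [8]. A related problem with an exact answer is studied in [9]. Let $H$ be the Walsh–Hadamard matrix with entries $2^{-m/2}(-1)^{y\cdot z}$, where $y,z\in\mathbb F_2^m$. Recall that $H^2=I$.

**Lemma 2.** *For each $m\ge1$ there is a distribution of triples $(F,G,\theta)$, where $F,G$ are diagonal matrices of order $2^m$ with diagonal entries $\pm1$ and $\theta=\pm1$, such that always*

$$HFH\,G\,HFH\,e_0=\theta e_0. \qquad (7)$$

*Any method that reads at most $2^{m/3}/8$ entries of $F$ and $G$ guesses $\theta$ with probability less than $2/3$.*

*Proof.* Put $\nu=\lceil m/3\rceil$. Choose independently and uniformly a subspace $Z\subset\mathbb F_2^m$ of dimension $\nu$, a vector $w\in\mathbb F_2^m$ and a sign $\theta$. Give each coset of $Z$ an independent uniform sign $\sigma(y+Z)$. Set

$$F_{yy}=(-1)^{w\cdot y}\sigma(y+Z),\qquad G_{zz}=\begin{cases}\theta,&z\in w+Z^\perp,\\1,&\text{otherwise.}\end{cases}$$

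Entry $z$ of $HFHe_0$ equals $2^{-m}\sum_y(-1)^{(z+w)\cdot y}\sigma(y+Z)$. The sum over each coset vanishes unless $z\in w+Z^\perp$. Hence $G$ multiplies this vector by $\theta$, and (7) follows from $(HFH)^2=I$.

It suffices to consider a deterministic method that makes at most $q=2^{m/3}/8$ reads. Call a run *bad* if it reads $F$ at two distinct points of one coset of $Z$, or reads $G$ at a point of $w+Z^\perp$.

Compare the true experiment with an ideal one, in which $G=I$ and $F$ has independent uniform signs, independent of $(Z,w,\theta)$. For fixed $(Z,w,\theta)$, every run that is not bad has the same probability in the two experiments. In the ideal experiment the run is independent of $(Z,w,\theta)$. So it guesses $\theta$ with probability $1/2$, and it is bad with probability at most

$$\frac{q^2}2\,2^{\nu-m}+q\,2^{-\nu}\le\frac1{64}+\frac18<\frac16.$$

The true probability of success is therefore less than $1/2+1/6$. ∎

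We now combine the two constructions. Put

$$\ell=\Big\lfloor\tfrac16\log_sW(\varepsilon)\Big\rfloor\ge1,\qquad d=4\ell-1,\qquad K=s^{2\ell}.$$

Then $s^d(4K+3)<s^{6\ell}\le W(\varepsilon)$, so Lemma 1 applies. Let $D=2^k$ be the largest power of two not exceeding $s/8$. Then $D\ge2$ and $s<16D\le D^5$. Apply Lemma 2 with $m=k\ell$.

Split the $m$ bits into $\ell$ groups of size $k$. The matrix $H$ is the product of the $\ell$ Walsh–Hadamard transforms acting on these groups. Each has $D$ nonzero entries in every row and column. Absorbing each diagonal matrix into a different factor, we write

$$HFH\,G\,HFH=U_{4\ell}\cdots U_1.$$

Each $U_j$ is orthogonal and has $D$ nonzero entries in every row and column, at known positions. Each of its entries depends on at most one entry of $F$ or $G$. Put $U_j=I$ for $j>4\ell$.

On the space $\bigoplus_j(V_j\otimes\mathbb R^{2^m})$, let $\mathcal U$ be the orthogonal matrix that acts on summand $0$ as the identity and on summand $j\ge1$ as $I\otimes U_j\cdots U_1$. Define

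$$A=\mathcal U(J\otimes I)\mathcal U^T,\qquad b=b_0\otimes e_0.$$

The spectrum of $A$ lies in $S$, and $b$ is a coordinate vector. The dimension satisfies

$$n\le(8\ell+2)D^\ell\le(10D)^\ell\le K.$$

The only possibly nonzero blocks of $A$ are

$$A_{jj}=J_{jj}\otimes I,\qquad A_{j,j-1}=A_{j-1,j}^T=J_{j,j-1}\otimes U_j.$$

By (6), a column of $A$ has at most $3+6D\le s$ nonzero entries. So condition 1) holds. Each query to $A$ can be answered by reading at most one entry of $F$ or $G$.

By (6) and (7), $\mathcal U$ fixes $b_0\otimes e_0$ and $u\otimes e_0$, and multiplies $c\otimes e_0$ by $\theta$. Consequently

$$x^*=\mathcal U\big(\varphi(J)b_0\otimes e_0\big)=(u+\theta c)\otimes e_0+\mathcal U(r\otimes e_0).$$

The first term has at most three nonzero entries, and its 2-norm is $\|u+c\|_2\le1+K^{-1/2}\le17/16$. Therefore

$$\|x^*\|_1\le\frac{17\sqrt3}{16}+\sqrt{\frac nK}<3,$$

and condition 2) holds. Finally,

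$$\langle x^*,\hat c\otimes e_0\rangle=\big\langle\varphi(J)b_0\otimes e_0,\ \mathcal U^T(\hat c\otimes e_0)\big\rangle=\theta a.$$

Here $a$ is a fixed number with $|a|\ge\varepsilon$. A method that finds this one entry of $x^*$ with error at most $\varepsilon-\eta$ thus determines $\theta$. By Lemma 2,

$$N(\varepsilon-\eta)\ge\frac18D^{\ell/3}\ge\frac18s^{\ell/15}\ge\frac18\big(W(\varepsilon)/s^6\big)^{1/90}.$$

This proves Theorem 1(b).

Suppose that, for some $\ell\ge1$, there is no $\varepsilon$-pair of degree less than $4\ell$, whatever its height. Then the proof of Lemma 1 can be carried out with $\rho=0$ throughout, and it gives $r=0$. In that case the bound $s^{\ell/15}/8$ holds even for answers with at most three nonzero entries. This applies to rows 4–6 of the table, where the lower bounds proved below concern the degree alone.

## 4. The exponential, the inverse square root and the spectral projector

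Consider now inequality (2) for the functions in the table. We assume $L\ge16$. Since $2\sqrt{Q-1}\le Q$, every $\varepsilon$-pair satisfies

$$|Q\varphi-P|\le\varepsilon Q\quad\text{on }S. \qquad (8)$$

We also use the following consequence of Bernstein's lemma [10, Theorem 5.5.7]. For a polynomial $p$ of degree at most $d$,

$$|p(z)|\le(2|z|+1)^d\max_{[-1,1]}|p|,\qquad z\in\mathbb C. \qquad (9)$$

**Rows 1, 2 and 6.** In row 1 take $Q=\kappa^2t^2$ and $P=\kappa t$. In row 2 take $Q=1+t^2/(2\varepsilon\delta)^2$ and $P=1$.

In row 6, take $Q=2$ and let $P/2$ be a Taylor polynomial of $\cos\tau t$ of degree $O(\tau+L)$. Conversely, (8) forces $P$ to alternate in sign at the points $j\pi/\tau\in[-1,1]$. So every $\varepsilon$-pair has degree at least $2\lfloor\tau/\pi\rfloor$.

**Row 3, upper bound.** We use the reciprocal of a Taylor polynomial, as in [11]. Put

$$j=\lceil4\log_2(1/\varepsilon)\rceil,\qquad T(y)=\sum_{i=0}^{2j}\frac{y^i}{i!},\qquad\rho(y)=1-T(y)e^{-y}=e^{-y}\sum_{i>2j}\frac{y^i}{i!}.$$

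For $y\ge0$ we have $0\le\rho(y)\le\min\{1,\,y^{2j}/(2j)!\}$. Since $(2j)!\ge2^j(j!)^2$,

$$\rho(y)^2\le\rho(y)^{1/2}\le2^{-j/2}\frac{y^j}{j!}\le\varepsilon^2T(y)\le\varepsilon^2\big(2T(y)-1\big).$$

Hence $P=2$, $Q(t)=2T(\tau t)$ is an $\varepsilon$-pair of degree $2j=O(L)$. For $\tau\ge L$ its height is $2T(\tau)\le2(\tau/L)^{2j}e^L$. So $W(\varepsilon)\le(s\tau/L)^{O(L)}$.

**Row 3, lower bound.** We need a finite-interval version of Newman's result [12] that rational approximations of $e^{-y}$ on the half-line converge at most geometrically.

**Lemma 3.** *Let $p$ and $q\not\equiv0$ be polynomials of degree at most $m$. If $|q(y)e^{-y}-p(y)|\le\sigma|q(y)|$ for $0\le y\le3m+1$, then $\sigma\ge e^{-8(m+1)}$.*

*Proof.* Put $p_j=p(j\ln2)$ and $q_j=q(j\ln2)$, and let $E$ be the shift $j\mapsto j+1$. The operator $(2E-1)^{m+1}$ annihilates the sequence $2^{-j}q_j$, and $(2-2E)^{m+1}$ annihilates $p_j$. Define

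$$B=\sum_{i=0}^m\binom{2m+1}i(2E-1)^i(2-2E)^{2m+1-i}.$$

Then $B$ is divisible by $(2-2E)^{m+1}$. By the binomial formula, $1-B$ is divisible by $(2E-1)^{m+1}$. So $B$ maps the sequence $2^{-j}q_j-p_j$ to the sequence $2^{-j}q_j$. As a polynomial in $E$, $B$ has degree at most $2m+1$, and the absolute values of its coefficients sum to at most $7^{2m+1}$.

Let $\mu=\max_{0\le j\le m}|q_j|>0$. Newton's interpolation formula gives $|q_j|\le\sum_{i\le m}\binom ji2^i\mu\le3^j\mu$ for all $j\ge0$. Evaluating the action of $B$ at an index where $\mu$ is attained, we get

$$2^{-m}\mu\le7^{2m+1}3^{3m+1}\sigma\mu.$$

Since $2\cdot7^2\cdot3^3<e^8$, the lemma follows. ∎

Put $m+1=\lfloor L/16\rfloor$. Then $e^{-8(m+1)}\ge\sqrt\varepsilon$ and $3m+1\le L\le32(m+1)$.

Take any $\varepsilon$-pair, of degree $d$ and height $\Lambda$. By (8), $|P|,|Q|\le2\Lambda$ on $[0,1]$. By (9), both polynomials are bounded by $2\Lambda7^d$ on the unit disc, and hence so are their coefficients.

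Let $P_m,Q_m$ be obtained by deleting all terms of degree greater than $m$. On the interval $[0,L/\tau]\subset[0,1/2]$, this changes each polynomial by at most $4\Lambda7^d(L/\tau)^{m+1}$.

Suppose both changes were at most $\varepsilon$ on that interval. Then we would have there $Q_m\ge Q/2$ and

$$|Q_m\varphi-P_m|\le3\varepsilon Q\le6\varepsilon Q_m.$$

Lemma 3 with $y=\tau t$ would give $6\varepsilon\ge\sqrt\varepsilon$, which is false. Hence $d\ge m+1$ and $4\Lambda7^d(L/\tau)^{m+1}>\varepsilon$. As $s\ge16$, this yields

$$W(\varepsilon)\ge s^{m+1},\qquad W(\varepsilon)\ge\frac\varepsilon4\Big(\frac\tau L\Big)^{m+1}\ge s^{-13(m+1)}\Big(\frac\tau L\Big)^{m+1}.$$

Therefore $W(\varepsilon)^{15}\ge(s\tau/L)^{m+1}\ge(s\tau/L)^{L/32}$.

**Rows 4 and 5, upper bounds.** We use the Mittag-Leffler function $\Phi(z)=\sum_{j\ge0}z^j/(3j)!$. For $w\ge0$,

$$\Phi(\pm w^3)=\frac13\Big(e^{\pm w}+2e^{\mp w/2}\cos\frac{\sqrt3\,w}2\Big).$$

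Put $m=\lceil10\delta^{-1/3}\rceil$, and let $Y_0(t)$ be the Taylor polynomial of degree $m$ of $\Phi(125t/\delta)$. For $t\in[\delta,1]$ put $w=5(t/\delta)^{1/3}$, so that $5\le w\le m/2$. The truncation error at $\pm t$ is at most

$$\sum_{j>m}\Big(\frac{ew}{3j}\Big)^{3j}\le\sum_{j\ge1}8^{-j}<\frac13.$$

Consequently

$$32\le e^w/4\le Y_0(t)\le e^w,\qquad Y_0(-t)^2\le4e^w\le16Y_0(t).$$

Put $Y=(Y_0/32)^{2\lceil\log_2(1/\varepsilon)\rceil}$. This polynomial is nonnegative on $\mathbb R$ and has degree $O(\delta^{-1/3}L)$. For $t\in[\delta,1]$ it satisfies

$$1\le Y(t)\le e^{O(\delta^{-1/3}L)},\qquad Y(-t)^2\le\varepsilon^2Y(t). \qquad (10)$$

In row 5 take $Q(t)=2Y(t)+2Y(-t)$ and $P(t)=2Y(t)$. On $S$ we have $|Q\varphi-P|=2Y(-|t|)$ and $Q-1\ge Y(|t|)$. By (10), this is an $\varepsilon$-pair.

In row 4 put $\delta=\kappa^{-1/2}$, so that $\varphi(t^2)=\delta/t$ for $t\in[\delta,1]$. Define polynomials $P,Q$ by

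$$Q(t^2)=2Y(t)+2Y(-t),\qquad P(t^2)=\frac{2\delta}t\big(Y(t)-Y(-t)\big).$$

Then $(Q\varphi-P)(t^2)=4(\delta/t)Y(-t)$, so this is a $2\varepsilon$-pair. It remains to replace $\varepsilon$ by $\varepsilon/2$. In both rows we obtain $W(\varepsilon)\le s^{O(\delta^{-1/3}L)}$.

**Rows 4 and 5, lower bounds.** The next lemma is a local statement in the spirit of the Wiman–Valiron $\cos\pi\rho$ theorem [13]. The exponent $1/3$ arises because $\cos(\pi/3)=1/2$.

**Lemma 4.** *Let $0<\delta\le1/2$ and $L\ge16$. Let $Y_1,Y_2$ be polynomials of degree at most $d$. Put $X(z)=\max\{|Y_1(z)|,|Y_2(z)|\}$ and $\bar X(t)=\max\{X(t),X(-t)\}$. Suppose that*

$$\bar X(t)\ge\frac12,\qquad X(-t)^2\le8\varepsilon^2(t/\delta)^2\bar X(t)\qquad(\delta\le t\le1).$$

*Then $d\ge\delta^{-1/3}L/72$.*

*Proof.* The function $v=\ln\big(X/(8\varepsilon^2)\big)$ is subharmonic. For $t\in[\delta,1]$ the hypothesis gives

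$$2v(-t)\le2\ln(t/\delta)+\max\{v(t),v(-t)\}. \qquad (11)$$

Let $v_{\max}$ be the maximum of $v$ on the closed unit disc. By (11), $v\le v_{\max}/2+\ln(1/\delta)$ on $[-1,-1/2]$. Apply (9) to $Y_1$ and $Y_2$ in the variable $4z+3$. This gives $v_{\max}\le v_{\max}/2+\ln(1/\delta)+d\ln15$, so

$$v_{\max}\le6d+2\ln(1/\delta). \qquad (12)$$

Let $\Omega$ be the open unit disc slit along $[-1,-\delta]$. Using principal branches, define

$$\psi(z)=4\ln\big|1+\sqrt{1+z/\delta}\,\big|+4,\qquad h(z)=\operatorname{Re}(z+\delta)^{1/3}+2\delta^{1/3}.$$

Both functions are harmonic in $\Omega$ and continuous on the closed disc, and $h>0$. For $t\in[\delta,1]$,

$$\psi(-t)=2\ln(t/\delta)+4,\qquad\psi(t)\le2\ln(t/\delta)+8, \qquad (13)$$

$$2h(-t)=(t-\delta)^{1/3}+4\delta^{1/3}>(t+\delta)^{1/3}+2\delta^{1/3}=h(t). \qquad (14)$$

On the unit circle,

$$\psi(z)\ge2\ln|1+z/\delta|+4\ge2\ln(1/\delta),\qquad h(z)\ge\tfrac12|z+\delta|^{1/3}\ge\tfrac13. \qquad (15)$$

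Put $\omega=v-\psi$. If $\omega(-t)>0$, then $v(-t)>2\ln(t/\delta)$, so the maximum in (11) must equal $v(t)$. Combining (11) and (13), we obtain

$$\omega(-t)>0\quad\Longrightarrow\quad\omega(t)\ge2\omega(-t). \qquad (16)$$

Let $\lambda=\max_{|z|\le1}\omega(z)/h(z)$. Since $\bar X(\delta)\ge1/2$, at one of the points $\pm\delta$ we have $\omega\ge2L-\ln16-8\ge L$. At both points $h\le4\delta^{1/3}$. Thus

$$\lambda\ge\delta^{-1/3}L/4>0.$$

The function $\omega-\lambda h$ is subharmonic in $\Omega$ and upper semicontinuous on the closed disc, where its maximum is $0$. By the maximum principle, this value is attained on $\partial\Omega$. It cannot be attained at a point $-t$ of the slit, because (16) and (14) would then give

$$\omega(t)\ge2\lambda h(-t)>\lambda h(t).$$

So it is attained on the unit circle. There (12) and (15) give $\lambda\le18d$, and the lemma follows. ∎

Let $(P,Q)$ be an $\varepsilon$-pair of degree $d$ in row 5. Take $Y_1(z)=P(z)$ and $Y_2(z)=(Q-P)(-z)$. Then $Q(z)=Y_1(z)+Y_2(-z)$, so $1\le Q(\pm t)\le2\bar X(t)$. By (2),

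$$Y_1(-t)^2\le4\varepsilon^2Q(-t),\qquad Y_2(-t)^2\le4\varepsilon^2Q(t).$$

Lemma 4 gives $d\ge\delta^{-1/3}L/72$.

In row 4 put $\delta=\kappa^{-1/2}$ and take $Y_1(z)=Y_2(z)=\frac12\big(Q(z^2)+zP(z^2)/\delta\big)$. Then

$$1\le Q(t^2)=Y_1(t)+Y_1(-t)\le2\bar X(t),\qquad Y_1(-t)=\frac t{2\delta}(Q\varphi-P)(t^2).$$

By (2), Lemma 4 applies again and gives $2d+1\ge\kappa^{1/6}L/72$. This establishes the last column of the table.

Finally, Theorem 1 gives

$$\frac18\big(W(2\varepsilon)/s^6\big)^{1/90}\le N(\varepsilon)=O\big(s\,W(\varepsilon/2)R^2/\varepsilon^2\big),$$

provided $W(2\varepsilon)\ge s^6$. In rows 3–6 we have $W(2\varepsilon)\ge s^{\Omega(L)}$. So, for small enough $\varepsilon_0$, this proviso holds and the factors $8$, $s^6$ and $s/\varepsilon^2$ are absorbed in the exponents. Theorem 2 is proved.

## Appendix

Here we compare the method of Section 2 with other ways of computing (1).

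*Polynomial methods.* These correspond to a constant $Q$. The middle column of estimates in the table comes from the classical degrees of polynomial approximation; see, for example, [14, 15]. Such methods make no use of condition 2). By Theorem 2, this condition reduces the cost of the exponential at fixed accuracy from $s^{O(\sqrt\tau)}$ to a polynomial in $s\tau$. In row 6 it can change only the constant in the exponent.

*Random walks and sparsified iterations.* The guarantees in [2] and [6, Proposition 1.11] involve an operator l1-norm of the matrix. For a matrix with entries of both signs, this norm may be $\sqrt s$ even when the spectrum lies in $[-1,1]$. Theorem 1 needs no assumption on it. Row 3 also shows that, under conditions 1) and 2) alone, no method computes $e^{-\tau A}b$ at a dimension-free cost polynomial in $\tau$ and $1/\varepsilon$ together. In particular, no time-stepping scheme with truncation does so.

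*Rational methods.* A standard approach is to approximate $\varphi$ by a rational function and solve the resulting shifted linear systems. For the inverse square root, $O(L\ln\kappa)$ systems suffice [16]. One might hope to solve each of them by the methods of [1]. However, their solutions need not satisfy condition 2), and row 4 shows that this obstacle cannot be removed.

The reason is visible in (2). Where $Q$ is large, it requires the error $|\varphi-P/Q|$ to be $O(\varepsilon/\sqrt Q)$, which is much more than a uniform bound by $\varepsilon$. Minimization in a norm defined by the denominator is also used in Krylov methods for rational functions [17]. In (3), the l1-ball takes the place of the Krylov subspace.

*Relaxing condition 2).* Suppose only that $\|x^*-v\|_2\le\rho$ for some $v$ with $\|v\|_1\le R$. Replace $g$ in (3) by $g'=g+M(v-x^*)$. Since $Mv-g'=Mx^*-g$, the proof of (4) shows that the new minimizer is within $\varepsilon$ of $v$. The two minimizers are the projections of $M^{-1}g$ and $M^{-1}g'$ onto the l1-ball in the norm $\langle Mx,x\rangle^{1/2}$. Their Euclidean distance is therefore at most $\sqrt\Lambda\,\rho$, and

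$$\|\hat x-x^*\|_2\le\varepsilon+2\sqrt\Lambda\,\rho.$$

Now let $\|x^*\|_p\le R_p$ with $1<p<2$. Keeping only the entries of absolute value greater than $\zeta$ gives a vector $v$ with

$$\|v\|_1\le R_p^p\zeta^{1-p},\qquad\|x^*-v\|_2^2\le R_p^p\zeta^{2-p}.$$

For fixed $p$, we can thus make $2\sqrt\Lambda\,\rho\le\eta$ with $R$ polynomial in $\Lambda$, $R_p$ and $1/\eta$. The instances of Section 3 satisfy $\|x^*\|_p<3$. So the same quantity $W$ governs the cost for every fixed $p<2$, whereas for $p=2$ the condition is vacuous.

Two questions remain open. The first is the exact power of $W$ in Theorem 1; we have not tried to optimize $1/90$. The second is the analogue of (2) for functions of non-normal matrices, where the reduction to a narrow chain in Section 3 is not available.
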